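# The Minimax Width of Adaptive Conformal Inference with Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The betting-based conformal predictor of Podkopaev, Xu and Lee (2024) has long-term coverage and sublinear pinball regret. We determine how much shorter its intervals could be in the worst case. For bounded scores and miscoverage level $\alpha<1/2$, we fix the empirical distribution $\mu$ of the scores at a long horizon and study the asymptotic expected average radius under the worst order of arrival.

For the betting predictor, and for every predictor with sublinear pinball regret, this radius equals the expected shortfall $\mathrm{ES}_\alpha(\mu)$. No deterministic predictor with long-term coverage gets below $(1-\alpha)\mathrm{ES}_\alpha(\mu)$. For randomized predictors facing a sequence fixed in advance, we find the exact optimum $\Phi_\alpha(\mu)$. Up to a factor $1-\alpha$, it is the expected shortfall at level $2\alpha$ of the least concave majorant of the distribution function. The lower bound holds even when $\mu$ is known, and one tuning-free predictor attains it for all $\mu$. The improvement over the betting predictor can be a factor of four, and is never more.

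## 1 Introduction

A prediction interval should cover the response often enough, and it should be short. For data streams without distributional structure, many methods meet the first requirement. This paper asks how well the second can then be met.

In round $t$ a model supplies a forecast $\hat Y_t$. A conformal predictor picks a radius $s_t$ and outputs $[\hat Y_t-s_t,\hat Y_t+s_t]$, which is empty if $s_t<0$. It then observes the score $S_t=|Y_t-\hat Y_t|$. With $e_t=\mathbf 1\{S_t>s_t\}$, the miscoverage and the average radius are
$$M_T=\frac1T\sum_{t\le T}e_t,\qquad L_T=\frac1T\sum_{t\le T}s_t^+ .$$
Long-term coverage at level $\alpha$ means
$$\lim_{T\to\infty}|M_T-\alpha|=0.\tag{1}$$

Podkopaev, Xu and Lee (2024) take $s_t$ to be the stake of a Krichevsky–Trofimov (KT) bettor and prove (1) for bounded scores and $\alpha<1/2$. Since useless predictors also satisfy (1), they add sublinear pinball regret as a second criterion. They also report short intervals in experiments. This raises two questions. What does the regret criterion imply about width? Could another predictor with the same coverage be narrower?

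An offline method could use the empirical $(1-\alpha)$-quantile of the scores as its radius, but that benchmark is not attainable online. We therefore look for the smallest function of the empirical score distribution that is attainable.

**Related Work.** Adaptive conformal inference originates with Gibbs and Candès (2021). Liu, Dobriban and Orabona (2026) give finite-time coverage bounds for the KT predictor and for a universal-portfolio variant, and compare widths empirically. Gui, Barber and Ma (2026) study the cost of adversarial coverage in terms of conditional coverage on i.i.d. data.

Three recent works on width are closest to our question.

- Srinivas (2025) competes with the best fixed interval. He shows that a multiplicative approximation of its length forces a multiplicative excess of mistakes, and gives nearly matching algorithms.
- Yeh et al. (2026) rule out sublinear regret against the best fixed decision that is valid on average. They obtain it against decisions with $o(T)$ violations.
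- Principato and Stoltz (2025) use approachability to obtain width guarantees that adapt to restrictions on the adversary.

We keep the miscoverage at $\alpha$, allow every bounded sequence, and find the exact optimum for each empirical distribution.

The closest general result is due to Mannor, Tsitsiklis and Yu (2009). For finite repeated games with one average constraint, they show that the best attainable benchmark is the convex hull of the reward in hindsight, and they attain it by calibrated forecasting. The existence of a single best benchmark is thus to be expected from their work. Our use of phases ordered by a Lagrange multiplier follows the idea of their tightness argument. What is new here is the value of the benchmark in the conformal game, which has continuous actions and a discontinuous loss. Also new are the rate at which it is attained and its separation from deterministic and no-regret predictors.

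We borrow three further ideas. The link between pinball loss and expected shortfall is the formula of Rockafellar and Uryasev (2002), used for online risk control by Chen et al. (2026). Our algorithms are primal–dual schemes in the style of Mahdavi, Yang and Jin (2012). The gain from a uniformly drawn threshold is the randomized Markov inequality of Ramdas and Manole (2023). That randomization can reduce the average length of batch conformal intervals is also known (Min et al., 2026).

**Contributions.** For bounded scores and $\alpha<1/2$, we prove the following about the worst-case asymptotic radius at an empirical distribution $\mu$.

| Predictors | Worst-case radius |
|---|---|
| Any with sublinear pinball regret, including KT | exactly $\mathrm{ES}_\alpha(\mu)$ |
| Any deterministic one with coverage | at least $(1-\alpha)\mathrm{ES}_\alpha(\mu)$ |
| Any randomized one with coverage | at least $\Phi_\alpha(\mu)$, defined in (5) |
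| Algorithm 1: two KT bettors and a uniform draw | at most $\mathrm{ES}_{2\alpha}(\mu)$ |
| Algorithm 2 | exactly $\Phi_\alpha(\mu)$ |

Both algorithms satisfy (1) almost surely and take only $\alpha$ as input. Their radius guarantees hold in expectation, for sequences fixed in advance.

## 2 Minimax Width and Betting

Throughout, $\alpha\in(0,1/2)$ and $S_t\in[0,D]$. A *predictor* computes $s_t$ measurably from the past scores and a random seed. We omit features, since our lower bounds can keep them constant. Score sequences are deterministic unless stated otherwise.

We write $\mu_T$ for the empirical distribution of $S_1,\dots,S_T$ and $C$ for universal constants. We also set
$$\bar D=2\max\{D,1\},\qquad \varepsilon_T=\sqrt{\log(\bar DT/\alpha)/T}.$$

The pinball loss is $\ell(s,S)=\alpha(s-S)+(S-s)^+$, and the regret is $R_T(u)=\sum_{t\le T}[\ell(s_t,S_t)-\ell(u,S_t)]$. We call a predictor

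- *valid* if $\limsup_T\mathbb EM_T\le\alpha$ for every sequence in $[0,D]$, which is weaker than (1);
- *no-regret* if $\limsup_T\mathbb ER_T(u)/T\le0$ for every such sequence and every $u\in[0,D]$.

The *worst-case radius* of a predictor $A$ at a distribution $\mu$ on $[0,D]$ is
$$V_A(\mu)=\sup\ \limsup_{k\to\infty}\mathbb EL_{T_k}.$$
The supremum runs over sequences in $[0,D]$ and horizons $T_k\to\infty$ such that $\mu_{T_k}\to\mu$ weakly. The distribution is thus prescribed only at the horizons, and the order of arrival is free. In our lower bounds, $A$ may depend on $D$ and $\mu$.

Let $G(x)=\mu((x,\infty))$ and $Q(p)=\inf\{x\ge0:G(x)\le p\}$. Then $Q(\alpha)$ is the $(1-\alpha)$-quantile, and $Q(U)\sim\mu$ for $U$ uniform on $(0,1)$. The expected shortfall is the mean of the top $\beta$ fraction of the scores. By Rockafellar and Uryasev (2002),
$$\mathrm{ES}_\beta(\mu)=\frac1\beta\int_0^\beta Q(p)\,dp=\min_{u\ge0}\Big\{u+\frac1\beta\,\mathbb E_{S\sim\mu}(S-u)^+\Big\},\tag{2}$$
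and the minimum is attained at $u=Q(\beta)$.

**The Radius of the Betting Predictor.** A KT bettor starts with wealth $W_0=1$. In round $t$ it stakes $\lambda_t=W_{t-1}\sum_{i<t}\xi_i/t$, observes a coin $\xi_t\in[-1,1]$, and sets $W_t=W_{t-1}+\lambda_t\xi_t$. There is a universal $K$ such that, for all coin sequences (Orabona and Pál, 2016),
$$W_T\ge\frac1{K\sqrt T}\exp\Big(\frac1{4T}\Big(\sum_{t\le T}\xi_t\Big)^2\Big).\tag{3}$$
Hence, for $u\ge0$,
$$\sum_{t\le T}\xi_t(u-\lambda_t)=1+u\sum_{t\le T}\xi_t-W_T\le1+u\sqrt{4T\log(1+KuT^{3/2})},\tag{4}$$
because $W_T\ge uT$ whenever $\sum_t\xi_t$ exceeds the square root.

The predictor of Podkopaev et al. uses $s_t=\lambda_t$ and $\xi_t=e_t-\alpha$. By (4) and convexity of the loss, it is no-regret. This property alone determines its worst-case radius. All proofs are in Appendix B.

**Theorem 1.** *Let $\mu$ be any distribution on $[0,D]$.*

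*(a) Every no-regret predictor $A$, randomized or not, has $V_A(\mu)=\mathrm{ES}_\alpha(\mu)$.*

*(b) Every valid deterministic predictor $A$ has $V_A(\mu)\ge(1-\alpha)\mathrm{ES}_\alpha(\mu)$.*

So the KT predictor is within a factor $1-\alpha$ of the best valid deterministic predictor at every $\mu$. Replacing KT by online Newton step, universal portfolios or any other no-regret method leaves the worst-case radius unchanged.

**A Lower Bound for All Valid Predictors.** Let $\check G$ be the greatest convex minorant of $G$ on $[0,\infty)$. It is the survival function of a distribution $\check\mu$, whose distribution function is the least concave majorant of that of $\mu$. For an empirical distribution, $\check\mu$ is the estimator of Grenander (1956).

The distribution $\check\mu$ consists of a possible atom at zero and a nonincreasing density. By Khinchine's (1938) representation, it is the law of $UZ$, where $U$ is uniform on $(0,1)$ and $Z\in[0,D]$ is independent of $U$. Equivalently,
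$$\check G(x)=\mathbb E(1-x/Z)^+,$$
where the integrand is zero if $Z=0$. With $\mathcal W=\{0\}\cup[1,1/(2\alpha)]$, define
$$\Phi_\alpha(\mu)=\max\big\{\mathbb E[Zw(1-\alpha w)]:\ w\in\mathcal W,\ \mathbb Ew\le1\big\}.\tag{5}$$
The maximum is over random variables $w$ jointly distributed with $Z$.

Formula (5) describes an adversary. It takes a uniform component $[0,Z]$ of $\check\mu$ and dilutes it with small scores, so that it lasts $w$ times longer. Covering that stretch at level $1-\alpha$ costs an average radius of $Z(1-\alpha w)$. The constraint $\mathbb Ew\le1$ says that all stretches fit within the horizon.

**Theorem 2.** *Every valid predictor $A$, randomized or not, has $V_A(\mu)\ge\Phi_\alpha(\mu)$ for every distribution $\mu$ on $[0,D]$.*

**Proposition 3.** *For every distribution $\mu$ on $[0,D]$,*
$$(1-\alpha)\,\mathrm{ES}_{2\alpha}(\check\mu)\le\Phi_\alpha(\mu)\le\mathrm{ES}_{2\alpha}(\check\mu),$$
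$$\frac{2-\alpha}{2-2\alpha}\,\Phi_\alpha(\mu)\le\mathrm{ES}_\alpha(\mu)\le4\,\Phi_\alpha(\mu).$$
*Both constants in the second line are attained by distributions other than $\delta_0$.*

**Our Approach.** We keep the KT bettor and its coin $e_t-\alpha$, but treat the stake $\lambda_t$ as the *price of a miss*. Define the cost of round $t$ as $s_t^++\lambda_t(e_t-\alpha)$. Then
$$TL_T+W_T=1+\sum_{t\le T}\big[s_t^++\lambda_t(e_t-\alpha)\big].\tag{6}$$
Both terms on the left are nonnegative. A bound on the total cost therefore controls the width directly, and the coverage through (3).

A radius drawn uniformly from $[c,c+2\alpha\lambda_t]$, with $c,\lambda_t\ge0$, has expected cost at most $c+(S_t-c)^+/(2\alpha)$. This is the objective in (2) at level $2\alpha$, and a second bettor can minimize it over $c$.

> **Algorithm 1: Two-bettor predictor.** Start two KT bettors, with stakes $c_t$ and $\lambda_t$. For $t=1,2,\dots$:
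> 1. Draw $U_t$ uniformly from $(0,1)$. Output $s_t=c_t^++2\alpha\lambda_tU_t$ if $\lambda_t\ge0$, and $s_t=-1$ otherwise.
> 2. Observe $S_t$. Give the first bettor the coin $\mathbf 1\{S_t>c_t\}-2\alpha$ and the second the coin $e_t-\alpha$.

**Theorem 4.** *On every sequence in $[0,D]$, Algorithm 1 satisfies (1) almost surely, and for all $T$,*
$$\mathbb EL_T\le\mathrm{ES}_{2\alpha}(\mu_T)+C\bar D\varepsilon_T/\alpha.$$

If $\mu$ has a nonincreasing density, as absolute values of symmetric unimodal errors do, then $\check\mu=\mu$. Algorithm 1 is then optimal up to the factor $1-\alpha$. Algorithm 2, described in Appendix A, also learns the convex minorant and is exactly optimal for every $\mu$.

**Theorem 5.** *On every sequence in $[0,D]$ and for all $T$, Algorithm 2 satisfies*
$$|M_T-\alpha|\le C\varepsilon_T\ \text{ surely},\qquad \mathbb EL_T\le\Phi_\alpha(\mu_T)+C\bar D\varepsilon_T/\alpha.$$
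*If the scores are i.i.d. on $[0,D]$ with $(1-\alpha)$-quantile $q$, it also satisfies $\mathbb EL_T\le q+C\bar D\varepsilon_T/\alpha$. For every distribution $\mu$ on $[0,D]$,*
$$\min_{A\text{ valid}}V_A(\mu)=\Phi_\alpha(\mu),$$
*and Algorithm 2 attains all these minima simultaneously.*

The exponent in the two remainder terms cannot be improved for both at once.

**Proposition 6.** *There is $\gamma>0$, depending only on $\alpha$, such that on i.i.d. uniform scores in $[0,1]$ every predictor satisfies, for all large $T$,*
$$\mathbb E[L_T-\Phi_\alpha(\mu_T)]+\mathbb E[M_T-\alpha]\ge\gamma/\sqrt T.$$

## 3 Examples

The following values are exact.

| $\mu$ | Quantile | Optimum $\Phi_\alpha$ | $\mathrm{ES}_{2\alpha}$ | KT: $\mathrm{ES}_\alpha$ |
|---|---|---|---|---|
| $(1-p)\delta_0+p\delta_1$, $p\le\alpha$ | $0$ | $p/(4\alpha)$ | $p/(2\alpha)$ | $p/\alpha$ |
| Uniform on $[0,1]$ | $1-\alpha$ | $1-\alpha$ | $1-\alpha$ | $1-\alpha/2$ |

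**Rare Spikes.** The first row explains the factor four. Suppose the ones arrive at random at a rate $r>\alpha$ during an initial fraction $p/r$ of the horizon.

A no-regret predictor must use a radius near $1$ during almost all of that stretch. This costs $p/r$, which tends to $p/\alpha$ as $r\downarrow\alpha$. Coverage alone requires radius $1$ only on a random fraction $1-\alpha/r$ of the stretch. That costs $(p/r)(1-\alpha/r)$, whose maximum is $p/(4\alpha)$, at $r=2\alpha$.

**Exponential Scores.** Take a standard exponential distribution conditioned on $[0,D]$, and let $D\to\infty$. The quantile tends to $\log(1/\alpha)$. In the limit, the worst-case radius of the KT predictor exceeds the quantile by exactly $1$. For Algorithm 1 the excess is at most $1-\log2\approx0.31$.

## 4 Conclusion

For bounded scores and $\alpha<1/2$, sublinear pinball regret fixes the worst-case average radius at the expected shortfall. The betting predictor is thereby nearly optimal among deterministic methods with coverage. Randomization lowers the optimum to $\Phi_\alpha$, by a factor of up to four, and needs no tuning.

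The improvement has limits. By Theorem 1 it requires giving up sublinear pinball regret. It compares worst cases at a given $\mu$, so it does not promise shorter intervals on every sequence. It concerns average width and long-term coverage, and gives no guarantee of coverage conditional on the random draw.

## References

- C. Chen, J. Shen, Z. Deng and L. Lei (2026). Adversarially robust control of conditional value-at-risk via Rockafellar–Uryasev conformal inference. arXiv:2606.00320.
- I. Gibbs and E. Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- U. Grenander (1956). On the theory of mortality measurement, Part II. *Skandinavisk Aktuarietidskrift*.
- Y. Gui, R. F. Barber and C. Ma (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
- A. Khinchine (1938). On unimodal distributions. *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk*.
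- T. Liu, E. Dobriban and F. Orabona (2026). Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168.
- M. Mahdavi, T. Yang and R. Jin (2012). Efficient constrained regret minimization. arXiv:1205.2265.
- S. Mannor, J. N. Tsitsiklis and J. Y. Yu (2009). Online learning with sample path constraints. *JMLR* 10, 569–590.
- Y. Min et al. (2026). Questioning the coverage-length metric in conformal prediction: when shorter intervals are not better. Preprint.
- F. Orabona and D. Pál (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- A. Podkopaev, D. Xu and K.-C. Lee (2024). Adaptive conformal inference by betting. *ICML*. arXiv:2412.19318.
- G. Principato and G. Stoltz (2025). Adaptive conformal inference through the lens of Blackwell approachability. arXiv:2510.15824.
- A. Ramdas and T. Manole (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
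- R. T. Rockafellar and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.
- S. Shalev-Shwartz (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4(2).
- V. Srinivas (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.
- C. Yeh, N. Zhang, Y. Yue and A. Wierman (2026). Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662.

---

# Appendix

## A Omitted Details

**The Convex Minorant.** The function $\check G$ is convex, nonnegative and zero on $[D,\infty)$, hence nonincreasing. By right-continuity of $G$, for each $\epsilon>0$ the function $(G(0)-\epsilon)^+(1-x/\delta)^+$ is a convex minorant of $G$ when $\delta$ is small. So $\check G$ is also continuous at zero. This justifies the description of $\check\mu$ in Section 2.

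**The Dual Form of $\Phi_\alpha$.** For $c,z\ge0$, let
$$h_c(z)=\max_{w\in\mathcal W}\ w\,[z(1-\alpha w)-c],\qquad a=\frac c{1-\alpha},\qquad b=\frac c{1-2\alpha}.$$
For $z>0$, the unconstrained maximizer $(z-c)/(2\alpha z)$ never exceeds $1/(2\alpha)$. It is at least $1$ exactly when $z\ge b$. This gives the following values of $zh_c(z)$ and of its right derivative $k_c(z)$.

| | $z<a$ | $a\le z<b$ | $z\ge b$ |
|---|---|---|---|
| $zh_c(z)$ | $0$ | $(1-\alpha)z^2-cz$ | $(z-c)^2/(4\alpha)$ |
| $k_c(z)$ | $0$ | $2(1-\alpha)z-c$ | $(z-c)/(2\alpha)$ |

The function $k_c$ is nondecreasing and right-continuous, and it jumps by $c$ at $a$. Since $4\alpha(1-\alpha)\le1$, it satisfies $k_c(z)\le z/(2\alpha)$.

Let $\kappa_c$ be the measure on $[0,\infty)$ with $\kappa_c([0,z])=k_c(z)$. It has no atom at zero. By Fubini's theorem, $\int(1-x/z)^+d\kappa_c(x)=z^{-1}\int_0^zk_c=h_c(z)$. We can therefore define
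$$J_\mu(c)=c+\mathbb Eh_c(Z)=c+\int\check G\,d\kappa_c .$$

**Lemma 7.** *The maximum in (5) is attained and equals $\min_{c\ge0}J_\mu(c)$. The minimum is attained in $[0,D]$. Moreover, $\Phi_\alpha$ is concave, nondecreasing in the stochastic order, and weakly upper semicontinuous on distributions on $[0,D]$.*

*Proof.*

1. The function $J_\mu$ is convex and Lipschitz, and it equals $c$ for $c\ge D$. So it has a minimizer in $[0,D]$. For every $c\ge0$ and every feasible $w$,
$$\mathbb E[Zw(1-\alpha w)]\le c\,\mathbb Ew+\mathbb Eh_c(Z)\le J_\mu(c).$$

2. Let $c$ be a minimizer, and let $\underline w(z)$ and $\overline w(z)$ be the smallest and largest maximizers in the definition of $h_c(z)$. The right and left derivatives of $h_c(z)$ in $c$ are $-\underline w(z)$ and $-\overline w(z)$. Optimality gives $\mathbb E\underline w(Z)\le1$, and also $\mathbb E\overline w(Z)\ge1$ if $c>0$.

   If $c=0$, take $w=\underline w(Z)$. Otherwise, randomize between $\underline w(Z)$ and $\overline w(Z)$ so that $\mathbb Ew=1$. Both inequalities in step 1 are then equalities.

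3. The map $G\mapsto\check G$ is monotone. It is also concave, because a mixture of convex minorants is a convex minorant of the mixture. Both properties pass to $J_\mu(c)$ and to its minimum over $c$.

4. Let $\mu_k\to\mu$ weakly and let $\epsilon>0$. For large $k$ we have $G_k(x+\epsilon)\le G(x)+\epsilon$ for all $x\ge0$. Then $\check G_k(\cdot+\epsilon)-\epsilon$ is a convex minorant of $G$. By continuity of $\check G$, it follows that $\limsup_k\check G_k(x)\le\check G(x)$ for $x>0$. The reverse Fatou lemma gives $\limsup_kJ_{\mu_k}(c)\le J_\mu(c)$ for each $c$, which proves upper semicontinuity. ∎

**The Distribution Used in One Round.** For $c\ge0$ and $\lambda>0$, put $z=\min\{\lambda,c+2\alpha\lambda\}$ and
$$\pi_{c,\lambda}=\frac1\lambda\,\kappa_c|_{[0,z]}+\Big(1-\frac{k_c(z)}\lambda\Big)\delta_0 .$$

**Lemma 8.** *The measure $\pi_{c,\lambda}$ is a probability distribution. For every measurable $m:[0,\infty)\to[0,1]$,*
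$$\int\big[x+\lambda(m(x)-\alpha)\big]\,d\pi_{c,\lambda}(x)\le c+\int m\,d\kappa_c .$$

*Proof.* If $\lambda<b$, then $z=\lambda$ and $k_c(z)\le\lambda$. If $\lambda\ge b$, then $z=c+2\alpha\lambda\ge b$ and $k_c(z)=\lambda$. So $\pi_{c,\lambda}$ is a probability distribution.

By integration by parts, its mean is $z(k_c(z)-h_c(z))/\lambda$. Also, $\lambda\int m\,d\pi_{c,\lambda}\le\int m\,d\kappa_c+\lambda-k_c(z)$. It remains to show that
$$\Delta:=\frac z\lambda\big(k_c(z)-h_c(z)\big)+(1-\alpha)\lambda-k_c(z)\le c.$$
If $\lambda<b$, then $\Delta=(1-\alpha)\lambda-h_c(\lambda)$, which is at most $c$ by taking $w=1$ in the definition of $h_c$. If $\lambda\ge b$, then $zh_c(z)=\alpha\lambda^2$, so $\Delta=z-2\alpha\lambda=c$. ∎

**The Optimal Predictor.** We use a standard fact about following the regularized leader (Shalev-Shwartz, 2012, Chapter 2). Let $\mathcal P$ be a nonempty closed convex set of distributions on at most $N$ points. In each round, the *entropic learner* on $\mathcal P$ plays the $p\in\mathcal P$ that minimizes
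$$\eta\cdot(\text{total past expected loss of }p)+\sum_yp(y)\log p(y).$$
Suppose the losses of any two points differ by at most $1$ in each round. Then, on every loss sequence of length at most $n$, the regret against each $p\in\mathcal P$ is at most $\eta^{-1}\log N+\eta n$. We always take $N=2n+2$ and $\eta=\sqrt{\log(2n+2)/n}$. The regret is then at most
$$\rho_n=2\sqrt{n\log(2n+2)}.$$

Let $B_t$ be the least element of $\{1,2,4,\dots\}$ that is at least $S_1,\dots,S_{t-1}$, so that $B_t\le\bar D$. Let $n_t$ be the largest power of two not exceeding $t$. Define the clipped score $\tilde S_t=\min\{S_t,B_t\}$ and the clipped error $\tilde e_t=\mathbf 1\{\tilde S_t>s_t\}$.

A *block* is a maximal run of rounds on which $(B_t,n_t)$ equals a fixed pair $(B,n)$. It has at most $n$ rounds. Its grid is $\mathcal Y=\{0,B/n,\dots,B\}$. For $x\in[0,B]$, let $x^\uparrow$ be $x$ rounded up to the grid.

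> **Algorithm 2: Minimax predictor.** Run one KT bettor throughout, with stakes $\lambda_t$ and coins $\tilde e_t-\alpha$. Restart everything else at the beginning of each block.
>
> 1. *Learning the minorant.* For $0\le x<B$, let $p_{t,x}$ be the play of the entropic learner on the distributions on $\mathcal Y$ with mean at most $x^\uparrow+B/n$. The loss of $y\in\mathcal Y$ is $\mathbf 1\{\tilde S_t>y\}$. For $x\ge B$, let $p_{t,x}=\delta_B$.
> 2. *Experts.* There are $2n+2$ experts, two for each grid point.
>    - If $0<\lambda_t<B/\alpha$, the *randomized expert* $c\in\mathcal Y$ draws $X\sim\pi_{c,\lambda_t}$ and then $s\sim p_{t,X}$. The *constant expert* $y\in\mathcal Y$ plays $s=y$.
>    - If $\lambda_t\le0$, all experts play $s=-1$.
>    - If $\lambda_t\ge B/\alpha$, all experts play $s=B$.
> 3. *Output.* The cost of an expert is the mean of $s^++\lambda_t(\mathbf 1\{\tilde S_t>s\}-\alpha)$ over its own draws. Run an entropic learner on all distributions over experts, with losses equal to the costs times $\alpha/(2B)$. Sample an expert from it and output that expert's radius as $s_t$.

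Step 1 involves at most $n+1$ distinct learners. In step 3, the costs within a round differ by at most $B+B/\alpha\le2B/\alpha$. The regret in cost over a block is therefore at most $2B\rho_n/\alpha$.

## B Proofs

### B.1 Streams with Phases

Theorems 1(a) and 2 use the same construction. Let $\mu=\sum_j\tau_j\nu_j$ be a finite mixture, and put $T_0=0$ and $T_k=k!$ for $k\ge1$. Epoch $k$ consists of the rounds in $(T_{k-1},T_k]$. Split it into consecutive phases, where phase $j$ ends at
$$t_{k,j}=T_{k-1}+\big\lfloor(\tau_1+\dots+\tau_j)(T_k-T_{k-1})\big\rfloor .$$
Phase $j$ has $\tau_jT_k+o(T_k)$ rounds. Draw all scores independently, with law $\nu_j$ in phase $j$.

By Hoeffding's inequality and the Borel–Cantelli lemma, $\mu_{T_k}\to\mu$ weakly almost surely. So almost every realization is admissible in the definition of $V_A(\mu)$.

Let $\mathbf E$ denote expectation over both the scores and the seed, and let $\bar s_t=\min\{s_t^+,D\}$. The reverse Fatou lemma for bounded variables gives
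$$V_A(\mu)\ge\limsup_k\frac1{T_k}\sum_{t\le T_k}\mathbf E\bar s_t .\tag{7}$$
By the same lemma, a valid predictor satisfies $\limsup_T\mathbf EM_T\le\alpha$. Since $\ell(\bar s_t,S_t)\le\ell(s_t,S_t)$, a no-regret predictor likewise satisfies
$$\sum_{t\le T}\mathbf E\big[\ell(\bar s_t,S_t)-\ell(u,S_t)\big]\le o(T)\qquad\text{for each }u\in[0,D].\tag{8}$$

### B.2 Proof of Theorem 1

1. *Upper bound in (a).* For $S\ge0$ we have $\alpha s^+\le\ell(s^+,S)+\alpha S\le\ell(s,S)+\alpha S$. Summing over rounds gives
$$L_T\le u+\frac1\alpha\int(x-u)^+d\mu_T(x)+\frac{R_T(u)}{\alpha T}.$$
Take $u=Q(\alpha)$, take expectations, and pass to the limit along the horizons. By (2), $V_A(\mu)\le\mathrm{ES}_\alpha(\mu)$.

2. *Construction for (a).* Fix an integer $m\ge1$ and $\epsilon\in(0,1/2)$. For $j\le m$, set
$$\epsilon_j=\epsilon^{m+1-j},\qquad\tau_j=\frac{\alpha}{m(\alpha+\epsilon_j)},\qquad x_j=Q(j\alpha/m).$$
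A round of phase $j$ draws $H\sim\mathrm{Bernoulli}(\alpha+\epsilon_j)$. It then draws $P$ uniformly from $((j-1)\alpha/m,\,j\alpha/m)$ if $H=1$, and from $(\alpha,1)$ if $H=0$. Its score is $Q(P)$.

   A last phase, of weight $1-\sum_{j\le m}\tau_j$, always has $H=0$. Under the mixture of all phases, $P$ is uniform on $(0,1)$, so the score has law $\mu$.

3. *Lower bound in (a).* Let $t$ lie in phase $i\le j\le m$. Then $S_t\ge x_j$ if $H_t=1$, and $S_t\le x_j$ if $H_t=0$. So $\alpha-H_t$ is a subgradient of $\ell(\cdot,S_t)$ at $x_j$. Since $H_t$ is independent of $s_t$,
$$\mathbf E\big[\ell(\bar s_t,S_t)-\ell(x_j,S_t)\big]\ge\epsilon_i\,(x_j-\mathbf E\bar s_t).$$
For $i<j$, the right side is at least $-D\epsilon\epsilon_j$. Earlier epochs contribute at least $-DT_{k-1}=-o(T_k)$ to the regret. Applying (8) with $u=x_j$ and $T=t_{k,j}$, and dividing by $\epsilon_j$, we get
$$\sum_{t\text{ in phase }j\text{ of epoch }k}(x_j-\mathbf E\bar s_t)\le D\epsilon T_k+o(T_k).$$
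By (7), $V_A(\mu)\ge\sum_{j\le m}\tau_jx_j-mD\epsilon$. Letting $\epsilon\to0$ gives
$$V_A(\mu)\ge\frac1m\sum_{j\le m}Q(j\alpha/m)\ge\mathrm{ES}_\alpha(\mu)-D/m.$$
Now let $m\to\infty$.

4. *Construction for (b).* Give epoch $k$, of length $N=T_k-T_{k-1}$, the list of scores $y_i=Q(i/N)$ for $i\le N$. If $s_t$ is below the largest unused score, play that score, which is a miss. Otherwise play the smallest unused score, which is covered. The predictor is deterministic, so this defines a fixed sequence. It satisfies $\mu_{T_k}\to\mu$.

5. *Lower bound in (b).* Fix $\delta\in(0,1-\alpha)$. By validity, for large $k$ and all $n\le N$, the first $n$ rounds of the epoch contain at most $\alpha n+\delta N$ misses. In particular, at least $(1-\alpha-\delta)N$ rounds of the epoch are covered.

   Suppose the $i$-th covered round is preceded by $r$ misses in the epoch. Its radius is then at least $y_{r+1}$. Also $r\le\alpha(r+i)+\delta N$, so $r\le(\alpha i+\delta N)/(1-\alpha)$. Since $Q$ is bounded and nonincreasing, passing from sums to integrals gives
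$$\liminf_kL_{T_k}\ge\int_0^{1-\alpha-\delta}Q\Big(\frac{\alpha v+\delta}{1-\alpha}\Big)dv=\frac{1-\alpha}\alpha\int_{\delta/(1-\alpha)}^{\alpha+\delta}Q(p)\,dp .$$
Let $\delta\to0$. ∎

### B.3 Proof of Theorem 2

1. *Discretization.* Let $(Z,w)$ attain the maximum in (5), and fix $\epsilon>0$. Round $Z$ and $w$ down to fine finite subsets of $[0,D]$ and $\mathcal W$, so that the objective falls by at most $\epsilon$.

   List the resulting values $(z_j,w_j)$ with $z_jw_j>0$, and their probabilities $p_j$, for $j=1,\dots,m$. Order them so that $\lambda_j=z_jw_j$ is nonincreasing, and put $\lambda_{m+1}=0$. Set $\tau_j=p_jw_j$ for $j\le m$, and $\tau_{m+1}=1-\sum_{j\le m}\tau_j\ge0$.

2. *The phases.* For $j\le m$, let $\nu_j^0$ be uniform on $[0,z_j]$ with probability $1/w_j$, and zero otherwise. Let $\nu_{m+1}^0=\delta_0$. The mixture $\sum_j\tau_j\nu_j^0$ has survival function
$$\sum_{j\le m}p_j(1-x/z_j)^+\le\check G(x)\le G(x).$$
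It is therefore stochastically dominated by $\mu$. So there are random variables $(I,S^0,S)$ such that $\mathbb P(I=j)=\tau_j$, the law of $S^0$ given $I=j$ is $\nu_j^0$, $S\sim\mu$, and $S\ge S^0$.

   Let $\nu_j$ be the law of $S$ given $I=j$. Then $\mu=\sum_j\tau_j\nu_j$, and we use the stream of Section B.1.

3. *One round.* In phase $j\le m$, the probability of a miss given $s_t$ is at least $(1-\bar s_t/z_j)^+/w_j$. Multiplying by $\lambda_j$ and rearranging gives
$$\mathbf E\bar s_t\ge z_j(1-\alpha w_j)-\lambda_j\,\mathbf E(e_t-\alpha).\tag{9}$$

4. *Summation by parts.* Let $\Theta(t)=\sum_{i\le t}\mathbf E(e_i-\alpha)$. Validity gives $\max_{t\le T_k}\Theta(t)\le o(T_k)$. Also $|\Theta(T_{k-1})|\le T_{k-1}=o(T_k)$. Since the $\lambda_j$ are nonincreasing,
$$\sum_{j\le m}\lambda_j\big[\Theta(t_{k,j})-\Theta(t_{k,j-1})\big]=\sum_{j\le m}(\lambda_j-\lambda_{j+1})\big[\Theta(t_{k,j})-\Theta(T_{k-1})\big]\le o(T_k).$$
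Sum (9) over the first $m$ phases of epoch $k$ and apply (7):
$$V_A(\mu)\ge\sum_{j\le m}p_jw_jz_j(1-\alpha w_j)\ge\Phi_\alpha(\mu)-\epsilon .$$
Let $\epsilon\to0$. ∎

### B.4 Proof of Proposition 3

1. *Upper bound in the first line.* Define
$$g_c(z)=\max_{0\le w\le1/(2\alpha)}w\,[z(1-\alpha w)-c]=\frac{((z-c)^+)^2}{4\alpha z}=\frac{\mathbb E(Uz-c)^+}{2\alpha},$$
with $g_c(0)=0$. By (2), $\min_{c\ge0}\{c+\mathbb Eg_c(Z)\}=\mathrm{ES}_{2\alpha}(\check\mu)$. Since $h_c\le g_c$, Lemma 7 gives the bound.

2. *Lower bound in the first line.* Let $a=c/(1-\alpha)$, and consider $(1-\alpha)w[z(1-\alpha w)-a]$. For $w\in\mathcal W$, it is at most $w[z(1-\alpha w)-c]\le h_c(z)$. For $w\in(0,1)$, it is at most $((1-\alpha)z-c)^+\le h_c(z)$. So $h_c\ge(1-\alpha)g_a$, and
$$J_\mu(c)\ge(1-\alpha)\big(a+\mathbb Eg_a(Z)\big)\ge(1-\alpha)\,\mathrm{ES}_{2\alpha}(\check\mu).$$

3. *Lower bound in the second line.* Let $\check Q$ be the function $Q$ associated with $\check\mu$. It is convex because $\check G$ is, and $\check Q(1)=0$. Hence $\check Q(p)/(1-p)$ is nonincreasing.

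   The average of this ratio over $(0,\beta)$ with weight $1-p$ is $\mathrm{ES}_\beta(\check\mu)/(1-\beta/2)$, which is therefore nonincreasing in $\beta$. Using step 1 and $\check G\le G$,
$$\frac{\Phi_\alpha(\mu)}{1-\alpha}\le\frac{\mathrm{ES}_{2\alpha}(\check\mu)}{1-\alpha}\le\frac{\mathrm{ES}_\alpha(\check\mu)}{1-\alpha/2}\le\frac{\mathrm{ES}_\alpha(\mu)}{1-\alpha/2}.$$

4. *The variable $Z$ stochastically dominates $\mu$.* Fix $x\ge0$. The affine function $l(y)=\mathbb E[(1-y/Z)\mathbf 1\{Z>x\}]$ satisfies $l\le\check G\le G$ and $l\le\mathbb P(Z>x)$ on $[0,\infty)$. It also satisfies $l(x)=\check G(x)$.

   Suppose $G(x)>\mathbb P(Z>x)$. By monotonicity and right-continuity, $G\ge l+\epsilon$ on $[0,x+\delta]$ for some $\epsilon,\delta>0$. Then $l(y)+\epsilon(1-y/(x+\delta))$ is an affine minorant of $G$ that exceeds $\check G$ at $x$, a contradiction. So $\mathbb P(Z>x)\ge G(x)$.

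5. *Upper bound in the second line.* Taking $w\in\{0,1/(2\alpha)\}$ gives $h_c(z)\ge(z-2c)^+/(4\alpha)$. By step 4 and (2),
$$4J_\mu(c)\ge2c+\frac1\alpha\,\mathbb E_{S\sim\mu}(S-2c)^+\ge\mathrm{ES}_\alpha(\mu).$$

6. *Sharpness.* For the uniform distribution on $[0,D]$, we have $Z=D$, and $w=1$ gives $\Phi_\alpha\ge(1-\alpha)D$. Since $\mathrm{ES}_\alpha=(1-\alpha/2)D$, step 3 is tight.

   For $\mu=(1-p)\delta_0+p\delta_D$ with $0<p\le\alpha$, we have $Z\sim\mu$, so $\Phi_\alpha\le J_\mu(0)=pD/(4\alpha)$. Since $\mathrm{ES}_\alpha=pD/\alpha$, step 5 is tight. ∎

### B.5 Proof of Theorem 4

1. *One round.* Let $\psi_t(c)=c+(S_t-c)^+/(2\alpha)$, and condition on the past. If $\lambda_t\ge0$, the mean of $s_t$ is $c_t^++\alpha\lambda_t$, and
$$\lambda_t\,\mathbb P(e_t=1)\le\frac{(S_t-c_t^+)^+}{2\alpha}.$$
If $\lambda_t<0$, the cost is $\lambda_t(1-\alpha)<0$. In both cases the expected cost is at most $\psi_t(c_t^+)$. This is at most $\psi_t(c_t)$, because $2\alpha<1$.

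2. *Width.* The coin of the first bettor is $-2\alpha$ times a subgradient of the convex function $\psi_t$ at $c_t$. By (4) and (2),
$$\sum_{t\le T}\psi_t(c_t)\le T\,\mathrm{ES}_{2\alpha}(\mu_T)+CT\bar D\varepsilon_T/\alpha.$$
Let $W_T$ be the wealth of the second bettor. Then (6) gives
$$T\,\mathbb EL_T+\mathbb EW_T\le1+T\,\mathrm{ES}_{2\alpha}(\mu_T)+CT\bar D\varepsilon_T/\alpha .$$
Since $W_T\ge0$, this proves the bound on $\mathbb EL_T$.

3. *Coverage.* The same inequality gives $\mathbb EW_T=O(T)$. By (3) and Markov's inequality, for each $\delta>0$,
$$\mathbb P(|M_T-\alpha|>\delta)\le K\sqrt T\,e^{-T\delta^2/4}\,\mathbb EW_T .$$
The right side is summable in $T$, so (1) holds almost surely. ∎

### B.6 Proof of Theorem 5

1. *Coverage.* If $\lambda_t\le0$, then $\tilde e_t=1$. If $\lambda_t\ge B_t/\alpha$, then $\tilde e_t=0$. The bettor's gain $\lambda_t(\tilde e_t-\alpha)$ is thus always at most $\bar D/\alpha$, and $W_T\le1+T\bar D/\alpha$. By (3),
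$$\Big|\sum_{t\le T}(\tilde e_t-\alpha)\Big|\le CT\varepsilon_T.$$
We have $e_t\ne\tilde e_t$ only if $S_t>B_t$. This happens in at most $\min\{T,\log_2\bar D\}\le\sqrt{T\log_2\bar D}$ of the first $T$ rounds. The coverage bound follows.

2. *The minorant is learned.* Fix a block with parameters $(B,n)$, cut off at time $T$ if necessary. Let $n'\le n$ be its length. Let $\nu$ be the empirical law of its clipped scores, with survival function $G_\nu$. Put $m_t(x)=p_{t,x}(\{y:y<\tilde S_t\})$.

   The function
$$x\mapsto\inf\{\mathbb EG_\nu(Y):Y\ge0,\ \mathbb EY\le x\}$$
is convex and at most $G_\nu$, hence at most $\check G_\nu$. Let $x<B$, and let $Y$ be feasible in this infimum. Then $Y'=(\min\{Y,B\})^\uparrow$ has mean at most $x^\uparrow+B/n$, and $G_\nu(Y')\le G_\nu(Y)$. So the law of $Y'$ is a comparator for the learner that produces $p_{t,x}$. For $x\ge B$ we have $m_t(x)=0$. Therefore, for all $x\ge0$,
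$$\sum_{t\text{ in block}}m_t(x)\le n'\check G_\nu(x)+\rho_n\mathbf 1\{x<B\}.\tag{10}$$

3. *Cost of a block.* The mean of $p_{t,x}$ is at most $x+2B/n$. When $0<\lambda_t<B/\alpha$, Lemma 8 thus bounds the cost of the randomized expert $c$ by
$$c+\int m_t\,d\kappa_c+2B/n.$$
In the other rounds its cost is $\lambda_t(1-\alpha)\le0$ or $B-\alpha\lambda_t\le0$, so the same bound holds. By (10) and $k_c(B)\le B/(2\alpha)$, its total cost over the block is at most
$$n'J_\nu(c)+B\rho_n/(2\alpha)+2B.$$

   By Lemma 7, $J_\nu$ has a minimizer in $[0,B]$. Rounding it up to the grid increases $J_\nu$ by at most $B/n$, since $h_c$ is nonincreasing in $c$. Adding the regret of the learner over experts, the conditional expected costs of Algorithm 2 over the block sum to at most
$$n'\Phi_\alpha(\nu)+3B+\frac{5B\rho_n}{2\alpha}.$$

4. *Sum over blocks.* By concavity and monotonicity of $\Phi_\alpha$, the terms $n'\Phi_\alpha(\nu)$ sum to at most $T\Phi_\alpha(\mu_T)$. Different blocks have different pairs $(B,n)$ of powers of two, with $B\le\bar D$ and $n\le T$. Summing two geometric series bounds the remaining terms by $CT\bar D\varepsilon_T/\alpha$. Identity (6) holds with $\tilde e_t$ in place of $e_t$, and $W_T\ge0$. This proves the bound on $\mathbb EL_T$.

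5. *I.i.d. scores.* In each block, compare with the constant expert $y=(\min\{q,B\})^\uparrow$, which is determined when the block begins. Given the past, $\tilde S_t>y$ has probability at most $\alpha$. So the conditional expected cost of this expert is at most $y\le q+B/n$ in every round.

   The regret bound over experts holds on every realization. The terms $B+2B\rho_n/\alpha$ sum over blocks as in step 4. Hence $\mathbb EL_T\le q+C\bar D\varepsilon_T/\alpha$.

6. *The minimax value.* By step 1, Algorithm 2 is valid. By step 4 and upper semicontinuity of $\Phi_\alpha$, its worst-case radius at each $\mu$ is at most $\Phi_\alpha(\mu)$. Theorem 2 gives the matching lower bound. ∎

### B.7 Proof of Proposition 6

For a uniform score $S$ and any real $s$, we have $s^++\mathbb P(S>s)\ge1$. Hence $\mathbb E[L_T+M_T]\ge1$.

Take $c=1-2\alpha$, so that $b=1$ and $a=c/(1-\alpha)\in(0,1)$. Then
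$$c+\int(1-x)^+d\kappa_c(x)=c+h_c(1)=1-\alpha.$$
Let $G_T$ be the survival function of $\mu_T$. Convexity gives $\check G_T(x)\le(1-x)^+$ for all $x\ge0$, and also $\check G_T(a)\le G_T(a)$. Since $\kappa_c$ has an atom of mass $c$ at $a$, Lemma 7 gives
$$\Phi_\alpha(\mu_T)\le J_{\mu_T}(c)\le1-\alpha-c\,\big(1-a-G_T(a)\big)^+ .$$
The left side of the proposition is therefore at least $c\,\mathbb E(1-a-G_T(a))^+$.

The variable $TG_T(a)$ is binomial with parameters $T$ and $1-a$. By the central limit theorem and uniform integrability, this lower bound is asymptotic to $c\sqrt{a(1-a)/(2\pi T)}$. ∎
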